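\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\!\langle#2|}

\title{Learning an uncalibrated quantum machine at the optimal rate}
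\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Flammia, and Preskill proved that all operations of a $d$-dimensional quantum machine can be learned, up to one unitary or anti-unitary transformation, if they include a pure state, a universal gate set, and a nontrivial measurement. Their theorem gives neither a bound on the number of experiments nor a rule for stopping. We give an agent that needs no prior knowledge of the operations, stops by itself, and learns $m$ operations to error $\epsilon$. For $m$ up to $\exp(\cO(d^2))$, it uses $\cO(md^6/(s\epsilon^2))$ experiments plus a calibration cost that is polylogarithmic in $1/\epsilon$ and in the inverse spectral gap of the gates. Here $s$ is an explicit measure of the quality of the states and measurements. For every apparatus of states, unitary gates, and measurements, we prove that learning $m$ further channels takes $\Omega(md^6/(s\epsilon^2))$ experiments, even if the apparatus is known exactly. We also weaken the assumptions. The gates need only generate a unitary $3$-design, and the pure state may be replaced by a state of rank below $d/2$. Both thresholds are sharp.
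\end{abstract}

Tomography describes one part of a quantum machine in terms of other parts that are trusted. When no part is trusted, it is not obvious that any physical description can be recovered. Huang, Flammia, and Preskill~\cite{HFP} showed that it can, if the machine is rich enough: a classical agent who knows nothing about the effect of its actions can learn the state, channel, or measurement behind each one.

Their theorem is a statement about a limit. The agent enumerates longer and longer sequences of actions, and its estimates become accurate at a time it cannot recognize. With a trusted ideal apparatus, by contrast, the cost of learning a channel from one use per experiment is known to be $\Theta(d^6/\epsilon^2)$~\cite{Ouf,BGM}. How much more must an agent pay when it trusts nothing?

We show that to leading order it pays only a constant factor. The main tool is a rigidity statement for long random gate sequences. If a guess for the gates has even a slight correlation with the outcomes of such sequences, then the guess is correct to very high precision, up to a unitary or anti-unitary transformation. More precision requires longer sequences, but hardly any more of them. The agent can therefore calibrate its gates cheaply and then use them for tomography. Earlier work and borrowed techniques are discussed in Appendix~\ref{app:related}.

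\section{Foundations}

We recall the formalism of~\cite{HFP} and introduce the two parameters that govern the cost of learning. We then state the upper bound and the lower bound.

\subsection{World models, signal, and gap}

Fix a known dimension $d\ge2$, finite sets of actions $\cX,\cY,\cZ$, and a finite set of outcomes $\cB$. A \emph{world model}
\[
\cW=\big(\{\rho_x\}_{x\in\cX},\{\cE_y\}_{y\in\cY},\{\cM_z\}_{z\in\cZ}\big)
\]
consists of states, channels, and POVMs $\cM_z=\{M_{zb}\}_{b\in\cB}$. In one \emph{experiment} the agent chooses $x$, $z$, and a word $w=(y_1,\dots,y_L)$ of any length. It sees $b$ with probability $\tr(M_{zb}\cE_w(\rho_x))$, where $\cE_w=\cE_{y_L}\circ\dots\circ\cE_{y_1}$. Experiments may be chosen adaptively.

A \emph{Wigner symmetry} is a map $\cV(A)=VAV^\dagger$ or $\cV(A)=VA^TV^\dagger$ with $V$ unitary. A description $(\hat\rho_x,\hat\cE_y,\hat M_{zb})$ is \emph{$\epsilon$-accurate} if a single Wigner symmetry, which may depend on the description, satisfies
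\[
\norm{\rho_x-\cV(\hat\rho_x)}_1\le\epsilon,\qquad
\norm{\cE_y-\cV\hat\cE_y\cV^{-1}}_\diamond\le\epsilon,\qquad
\norm{M_{zb}-\cV(\hat M_{zb})}_1\le\epsilon
\]
for all $x,y,z,b$. These are the norms used in~\cite{HFP}.

Write $A^0=A-\tr(A)I/d$. For a POVM $\cM$ put $q_b=\tr(M_b)/d$ and $K(\cM)=\sum_b\norm{M_b^0}_2^2/q_b$, omitting zero effects. The \emph{signal} of $\cW$ is
\begin{equation}
s=\max_{x,z}\frac{\norm{\rho_x^0}_2^2\,K(\cM_z)}{d^2-1}.
\end{equation}
Its largest possible value is $(d-1)/(d+1)$, attained by a pure state and a basis measurement. Depolarizing that measurement to visibility $v$ multiplies $s$ by $v^2$. The signal is positive exactly when some state and some effect are not proportional to $I$.

A \emph{random letter} over $S\subseteq\cY$ is blank (no action) with probability $1/2$ and is otherwise uniform in $S$. A \emph{random word} consists of independent random letters. With $\Ad(U)=U(\cdot)U^\dagger$, the \emph{gap} of unitaries $(U_y)_{y\in S}$ is
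\begin{equation}
\gamma=1-\big\lVert\E_y\Ad(U_y)^{\otimes3}-\E_{U\sim\mathrm{Haar}}\Ad(U)^{\otimes3}\big\rVert,
\end{equation}
where $y$ is a random letter. The gap is positive exactly when the closed group generated by the $U_y$ is a unitary $3$-design (Appendix~\ref{app:prelim}). This holds for every universal gate set, and for generators of the multi-qubit Clifford group~\cite{Webb,Zhu}.

\subsection{The cost of learning intrinsic descriptions}

\begin{definition}\label{def:adm}
A world model is \emph{admissible} with parameters $(k,\gamma,s)$ if (i) some $\rho_x$ is pure or has rank less than $d/2$; (ii) some $k$ actions in $\cY$ implement unitaries with gap at least $\gamma>0$; (iii) its signal is $s>0$.
\end{definition}

The \emph{universal} world models of~\cite{HFP} are those with a pure state, a universal gate set, and a nontrivial POVM. All of them are admissible. The following result therefore strengthens Theorem~2 of~\cite{HFP}, whose formal version is their Theorem~D.1. Let
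\[
m=|\cX|+|\cY|+|\cZ|,\qquad P_k=|\cX||\cZ|\sum_{j=1}^k\binom{|\cY|}{j}.
\]

\begin{theorem}[Learning intrinsic descriptions with few experiments]\label{thm:main}
There is a classical agent whose only inputs are $d$, the sets $\cX,\cY,\cZ,\cB$, and $\epsilon,\delta\in(0,1/2)$, with the following property. In every admissible world model, with probability at least $1-\delta$, it stops and returns an $\epsilon$-accurate description after at most
\begin{equation}\label{eq:main}
\cO\!\left(\frac{m\,d^4\,\big(d^2+\log(m|\cB|/\delta)\big)}{s\,\epsilon^2}\right)
+\widetilde\cO\!\left(\frac{P_k\,(k+|\cB|)\,d^2}{s}\right)
\end{equation}
experiments. The constants are absolute, and $\widetilde\cO$ hides a fixed power of $\log\frac{d|\cB|P_k}{\gamma s\epsilon\delta}$. The same holds if the channels in (ii) are merely within diamond distance $(\epsilon\gamma s/(dk|\cB|))^{C}$ of such unitaries, for an absolute constant $C$.
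\end{theorem}

\begin{proof}[Proof idea]
For each candidate state, set of gates, and measurement, the agent runs long random words and looks for a hypothesis that correlates with the outcomes. A correct hypothesis is detected after about $1/s$ experiments per bit needed to specify it. Conversely, any correlation that survives a long word yields an approximate intertwiner between the hypothesis and the true channels. The known dimension forces this intertwiner to be invertible, and the $3$-design property forces it to be proportional to a Wigner symmetry.

Random words in the certified gates then twirl the unknown state and measurement. This reduces their effect on tomography to two scalars. The product of the scalars is observable, and condition (i) separates them. The full proof occupies Appendices~\ref{app:prelim}--\ref{app:tomo}.
\end{proof}

The theorem counts experiments only. Our classical processing searches nets of size exponential in $d^2$. An agent who is told $k,\gamma,s$ needs only words of length polynomial in $dk|\cB|/(\gamma s\epsilon)$. Without these parameters, it may try much longer words.

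\subsection{Optimality for every apparatus}

\begin{theorem}[Lower bound with a known apparatus]\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\cW_0$ be any world model with signal $s>0$ whose channels are all unitary. Extend it by $m_0\ge1$ actions that implement arbitrary unknown channels. Suppose that $\epsilon\le\epsilon_0$, and that an agent who knows $\cW_0$ returns an $\epsilon$-accurate description of every such extension with probability at least $2/3$, using at most $N$ experiments. Then
\[
N\ge c\,\frac{m_0\,d^6}{s\,\epsilon^2}.
\]
\end{theorem}

\begin{proof}[Proof idea]
We draw the unknown channels near the completely depolarizing channel. Repeated uses within one experiment then damp the signal geometrically, so the Fisher information of any experiment has trace $\cO(sd^2)$. A log-Sobolev inequality converts this into a bound on mutual information. See Appendix~\ref{app:lower}.
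\end{proof}

Thus the first term of~\eqref{eq:main} is optimal up to a constant factor whenever $m=\cO(m_0)$ and $\log(m|\cB|/\delta)=\cO(d^2)$. That term dominates for all small $\epsilon$, and often for all $\epsilon$. For example, take one state, one $d$-outcome measurement, $k=2$, $|\cY|\le d^2$, constant $\delta$, and $\gamma,s\ge1/\mathrm{poly}(d)$. Then all of~\eqref{eq:main} is $\cO(|\cY|d^6/(s\epsilon^2))$.

\section{Case studies}

We next examine the calibration term and the assumptions of Theorem~\ref{thm:main}.

\subsection{Finding the useful actions}

The factor $P_k$ is the cost of finding out which actions are the useful ones. It cannot be removed, even for universal world models.

\begin{theorem}[The search is necessary]\label{thm:search}
Let $k\ge2$, $d=k+1$, $a\in(0,1/2]$, and $P'=|\cX||\cZ|\binom{|\cY|}{k}\ge2$. There is a class of universal world models with $|\cB|=2$ and parameters $(k,\gamma,s)$, where $\gamma$ depends only on $k$ and $s=2a^2/(d(d+1))$, such that learning to error $\epsilon<a/2$ with probability $2/3$ takes at least $P'/(9d(d+1)s)$ experiments.
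\end{theorem}

For $k\le|\cY|/3$ we have $P_k\le2P'$. The proof, in Appendix~\ref{app:lower}, hides $k$ gates that must all be used among decoys that erase the state.

\subsection{Can the assumptions be weakened further?}

\begin{theorem}[Both thresholds are sharp]\label{thm:sharp}
The following classes of world models with positive signal are unlearnable, regardless of the number of experiments.
\begin{enumerate}
\item[(a)] For every $d\ge3$, the models with a universal gate set and a state of rank at most $\lceil d/2\rceil$.
\item[(b)] For every prime $d\ge5$, the models with a pure state and gates that generate a unitary $2$-design.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
In (a) we reflect both the state and the measurement through multiples of the identity. In (b) we apply a Galois automorphism to the Clifford gates. Both operations preserve all outcome probabilities, and neither is a Wigner symmetry. See Appendix~\ref{app:sharp}.
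\end{proof}

\section{Conclusion}

For an admissible machine, the leading cost of learning is set by the quality of its states and measurements. Whether the agent knows them affects only the constant and an additive calibration term. We do not know whether the same number of experiments can be achieved with classical processing polynomial in $d$. The optimal dependence of the calibration term on $d$, and the shortest words that suffice, also remain open.

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\bigskip
\begin{center}\Large\textbf{Appendices}\end{center}

\section{Notation and basic lemmas}\label{app:prelim}

Let $H$ be the real space of Hermitian $d\times d$ matrices with $\ip AB=\tr(AB)$. Let $H_0$ be its traceless subspace, $\Pi$ the projection onto $H_0$, and $D=d^2-1$. For linear maps on these spaces, $T^*$, $\norm T$, and $\norm T_F$ denote the adjoint, operator norm, and Frobenius norm. We write $R,R_y,R_w$ for the restrictions of $\Ad(U),\Ad(U_y),\Ad(U_w)$ to $H_0$, where $U_w=U_{y_L}\cdots U_{y_1}$.

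Channels contract the trace norm, so $\norm\cE\le\sqrt d$. Since $\tr M_b^2\le(\tr M_b)^2$, every POVM satisfies
\begin{equation}\label{eq:K}
\norm{M_b^0}_2^2\le d(d-1)q_b^2\le Dq_b^2,\qquad K(\cM)\le D.
\end{equation}
For $\Phi:H\to H$, extended complex-linearly, the Choi matrix $J(\Phi)=\sum_{ij}\kb ij\otimes\Phi(\kb ij)$ satisfies
\begin{equation}\label{eq:choi}
\norm{J(\Phi)}_2=\norm\Phi_F,\qquad \norm{J(\Phi)}_1/d\le\norm\Phi_\diamond\le d\norm{J(\Phi)}_\infty.
\end{equation}
The inequalities follow from $\norm\Phi_\diamond=\max_{\norm A_2=1}\norm{(A\otimes I)J(\Phi)(A^\dagger\otimes I)}_1$. Conjugating $\Phi$ by a Wigner symmetry preserves $\norm\Phi_\diamond$ and the spectrum of $J(\Phi)$.

Let $\mathcal T=\E_y\Ad(U_y)^{\otimes3}$, and let $\mathcal P$ be the Haar average, which projects onto the invariant tensors. As $\mathcal{TP}=\mathcal{PT}=\mathcal P$, a gap $\gamma$ gives
\begin{equation}\label{eq:gap}
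\norm{\mathcal T^\ell-\mathcal P}\le(1-\gamma)^\ell,\qquad \gamma\norm{v-\mathcal Pv}\le\norm{v-\mathcal Tv}.
\end{equation}
The same bounds hold for $\mathcal T^*$, and for first and second tensor powers by tensoring with $I/\sqrt d$. The blank letter has positive probability, so by strict convexity $\norm{\mathcal Tv}=\norm v$ exactly when every gate fixes $v$. Hence $\gamma>0$ exactly when the generated group fixes only the Haar-invariant tensors. This is the $3$-design property.

For $A,B,C\in H_0$ write $\tr(ABC)=\kappa_+(A,B,C)+\mathrm i\kappa_-(A,B,C)$. The real form $\kappa_+$ is symmetric, and $\kappa_-$ is antisymmetric. By Schur--Weyl duality, $H_0$ has no nonzero invariant vector, its invariant bilinear forms are multiples of the inner product, and its invariant trilinear forms are spanned by $\kappa_\pm$.

\begin{lemma}[Moments]\label{lem:mom}
Let $U$ be Haar random, $\rho$ a state, $M\succeq0$, $q=\tr(M)/d$, and $p=\tr(MU\rho U^\dagger)$. For $F,A\in H_0$,
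\[
\E\big[p\,\ip F{RA}\big]=\frac{\ip{M^0}F\ip{\rho^0}A}{D},\qquad
\E\big[p\,\ip F{RA}^2\big]\le\frac{5q\norm F_2^2\norm A_2^2}{D}.
\]
\end{lemma}

\begin{proof}
We have $p=q+\ip{M^0}{R\rho^0}$. Second moments give the first identity, and they show that the term $q$ contributes $q\norm F_2^2\norm A_2^2/D$ to the second expression. The remaining term is cubic in $R$, and $\kappa_-$ does not contribute to it because an argument is repeated.

For an orthonormal basis $(e_i)$ of $H_0$, the identity $\sum_ie_i\otimes e_i=\mathrm{SWAP}-I/d$ gives
\[
\sum_{ijl}|\tr(e_ie_je_l)|^2=\frac{D(d^2-2)}d,\qquad\sum_{ijl}\big(\tr(e_ie_je_l)\big)^2=-\frac{2D}d.
\]
Thus $\norm{\kappa_+}^2=D(d^2-4)/(2d)$. The cubic term vanishes for $d=2$. For $d\ge3$, using $\norm{M^0}_\infty\le dq$ and $\norm{\rho^0}_\infty\le1$, it equals
\[
\frac{\tr(M^0F^2)\tr(\rho^0A^2)}{\norm{\kappa_+}^2}
\le\frac{2d^2}{d^2-4}\cdot\frac{q\norm F_2^2\norm A_2^2}{D}
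\le\frac{4q\norm F_2^2\norm A_2^2}{D}.\qedhere
\]
\end{proof}

\begin{lemma}[Median of means]\label{lem:median}
Let $Y$ be a random Hermitian $n\times n$ matrix with $\E(v^\dagger Yv)^2\le V$ for all unit vectors $v$. For $0<e\le\sqrt V$, one can estimate $\E Y$ to operator-norm error $e$, with probability $1-\delta$, from $\cO(V(n+\log(1/\delta))/e^2)$ independent samples.
\end{lemma}

\begin{proof}
A $1/4$-net of at most $9^{2n}$ unit vectors satisfies $\norm X_\infty\le2\max_v|v^\dagger Xv|$ for Hermitian $X$. The scalar median-of-means estimator and a union bound estimate $v^\dagger(\E Y)v$ within $e/4$ for all $v$ in the net. Return any Hermitian matrix that agrees with all these estimates within $e/4$.
\end{proof}

\section{Rigidity of long random words}\label{app:rigid}

A \emph{hypothesis} over $S$ is a tuple $h=((U_y)_{y\in S},\sigma,(\tau_b)_{b\in\cB})$ of unitaries $U_y$ and states $\sigma,\tau_b$. Its \emph{score} on a word $w$ and an outcome $b$ is
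\begin{equation}
g_h(w,b)=\tfrac12+\tfrac d2\tr(\tau_bU_w\sigma U_w^\dagger)=1+\tfrac d2\ip{\tau_b^0}{R_w\sigma^0}.
\end{equation}
Note that $g_h\ge1/2$. The next lemma assumes nothing about the true operations except their dimension.

\begin{lemma}[Rigidity]\label{lem:rigid}
There is an absolute constant $C_0$ with the following property. Let $\rho$, $(\cE_y)_{y\in S}$, and $\cM$ be any state, channels, and POVM in dimension $d$. Let $h$ be a hypothesis whose unitaries have gap $\gamma_h>0$. Let $\theta,\eta\in(0,1)$ and
\[
\Lambda\ge\max\{d,|S|,1/\gamma_h,1/\theta,1/\eta\},\qquad L\ge\Lambda^{C_0}.
\]
Let $w$ be a random word of length $L$, and let $b$ be the outcome of measuring $\cE_w(\rho)$ with $\cM$. If $\E g_h(w,b)\ge1+\theta$, then $K(\cM)\ge\theta^2/d^2$, and there is a Wigner symmetry $\cV$ with
\[
\norm{\cE_y-\cV\Ad(U_y)\cV^{-1}}_\diamond\le\eta\qquad\text{for all }y\in S.
\]
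\end{lemma}

\begin{proof}
Call an object \emph{bounded} if its norm is at most $\Lambda^{c}$, and write $X\approx Y$ if $\norm{X-Y}\le\Lambda^{c}L^{-1/c}$. Here $c$ is an absolute constant that may change from line to line and does not depend on $C_0$. All spaces below have dimension at most $d^6$, so the choice among our norms is immaterial. The proof has a fixed number of steps. Choosing $C_0$ last therefore makes each error smaller than any fixed power of $1/\Lambda$.

We use the blank letter as follows. Suppose $\mathcal L=(\mathrm{id}+\mathcal L_1)/2$ is linear and $\norm{\mathcal L_1^jX}\le B$ for all $j\ge0$. Then
\begin{equation}\label{eq:lazy}
\norm{\mathcal L^{n+1}X-\mathcal L^nX}\le B/\sqrt n.
\end{equation}
Indeed, the $\ell_1$ distance between the binomial distributions with parameters $(n+1,\frac12)$ and $(n,\frac12)$ is $\max_j2^{-n}\binom nj\le1/\sqrt n$.

\medskip\noindent\emph{Step 1: an approximate fixed point.}
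For $X:H_0\to H$ put $\cA(X)=\E_y\,\cE_yXR_y^*$. Let $T_0A=\ip{\sigma^0}A\rho$ and $T_L=\cA^L(T_0)$. Then
\[
T_LA=\E_w\ip{R_w\sigma^0}A\,\cE_w(\rho),\qquad\norm{T_L}_F\le1,\qquad
\E g_h-1=\tfrac d2\sum_b\ip{M_b}{T_L\tau_b^0}.
\]
By~\eqref{eq:gap}, $|\tr(T_LA)|\le\norm A_2/(\gamma_hL)$. So the map $T=\Pi T_L:H_0\to H_0$ is within $\Lambda/L$ of $T_L$. Since $\sum_b\norm{M_b}_2\le d$, Cauchy--Schwarz gives
\[
\tfrac\theta2\le\tfrac d2\sum_b\ip{M_b^0}{T\tau_b^0}\le\tfrac d2\norm T\sqrt{K(\cM)}.
\]
This proves $K(\cM)\ge\theta^2/d^2$. By~\eqref{eq:K}, it also gives $\norm T\ge\theta/d^2$. Finally, \eqref{eq:lazy} gives
\begin{equation}\label{eq:fixed}
\norm{\cA(T)-T}_F\le\Lambda^cL^{-1/2}.
\end{equation}

\noindent\emph{Step 2: $T$ is an invertible approximate intertwiner.}
Let $E_y$ be the restriction of $\cE_y$ to $H_0$. It need not contract the Euclidean norm, so we construct a quadratic form adapted to it. Put
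\[
\cC(X)=\E_yE_y^*XE_y,\qquad n=\lceil L^{1/4}\rceil,\qquad Q=\cC^n(\mathrm{id})=\E_{|u|=n}E_u^*E_u,
\]
where $u$ is a random word. Then $0\preceq Q\preceq d\cdot\mathrm{id}$, and $\cC(Q)\approx Q$ by~\eqref{eq:lazy}. Hence
\[
\E_y\norm{Q^{1/2}(E_yT-TR_y)}_F^2=\tr(T^*\cC(Q)T)-2\tr(T^*Q\cA(T))+\tr(T^*QT)\approx0.
\]
Each $y\in S$ has probability at least $1/(2\Lambda)$, so
\begin{equation}\label{eq:Qint}
Q^{1/2}E_yT\approx Q^{1/2}TR_y\qquad(y\in S).
\end{equation}
Let $\Sigma=T^*QT$. By~\eqref{eq:Qint}, $\E_yR_y^*\Sigma R_y\approx T^*\cC(Q)T\approx\Sigma$. By~\eqref{eq:gap}, it follows that $\Sigma\approx(\tr\Sigma/D)\,\mathrm{id}$. Telescoping~\eqref{eq:fixed} gives $\norm{\cA^n(T)-T}_F\le n\sqrt d\,\Lambda^cL^{-1/2}\approx0$. Therefore
\[
\tr\Sigma=\E_{|u|=n}\norm{E_uTR_u^*}_F^2\ge\norm{\cA^n(T)}_F^2\approx\norm T_F^2\ge\theta^2/d^4.
\]
So $\Sigma$ has a bounded inverse. The map $Q^{1/2}T$ is square, which is where we use the dimension, so it also has a bounded inverse. Then $T^{-1}=(Q^{1/2}T)^{-1}Q^{1/2}$ and $Q^{-1/2}=T(Q^{1/2}T)^{-1}$ are bounded. Now~\eqref{eq:Qint} yields
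\begin{equation}\label{eq:int}
T^{-1}E_yT\approx R_y\qquad(y\in S).
\end{equation}

\noindent\emph{Step 3: the true channels are nearly unitary.}
We need a rounding fact. Suppose $\Phi:H\to H$ preserves the trace, $\norm\Phi_F\le d$, and the largest eigenvalue $\lambda$ of $J(\Phi)/d$ satisfies $\lambda\approx1$. Then $\Phi\approx\Ad(V)$ for a unitary $V$. To see this, let $v$ be a top unit eigenvector. Then $\norm{J(\Phi)/d-vv^\dagger}_2^2\le2-2\lambda$, so $\Phi\approx A(\cdot)A^\dagger$ for some matrix $A$. Trace preservation gives $A^\dagger A\approx I$, and we take $V$ to be the unitary polar factor of $A$.

On $H=\mathbb RI\oplus H_0$, the channel $\cE_y$ is block triangular with diagonal blocks $1$ and $E_y$. By~\eqref{eq:int}, $|\det\cE_y|\approx1$. The matrix $J(\cE_y)/d$ is a state, so its largest eigenvalue is at least its purity. By the arithmetic--geometric mean inequality, that purity satisfies
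\[
\norm{\cE_y}_F^2/d^2\ge|\det\cE_y|^{2/d^2}\approx1.
\]
The rounding fact gives unitaries $U_y'$ with $\cE_y\approx\Ad(U_y')$. Their restrictions $R_y'$ to $H_0$ satisfy $R_y'T\approx TR_y$.

Consequently $R_y^*T^*TR_y\approx T^*T$. By~\eqref{eq:gap}, $T^*T\approx\nu^2\,\mathrm{id}$ with $\nu^2=\norm T_F^2/D\ge\theta^2/d^6$. The orthogonal polar factor $O$ of $T$ thus satisfies $O\approx T/\nu$, and
\begin{equation}\label{eq:O}
R_y'O\approx OR_y\qquad(y\in S).
\end{equation}

\noindent\emph{Step 4: $O$ or $-O$ is nearly a Wigner symmetry.}
Let $\kappa_\pm^O(A,B,C)=\kappa_\pm(OA,OB,OC)$. The maps $R_y'$ preserve $\kappa_\pm$, so by~\eqref{eq:O} each $R_y$ approximately preserves $\kappa_\pm^O$. By~\eqref{eq:gap}, each of these two forms is approximately equal to its Haar average. Averaging preserves symmetry and antisymmetry, so $\kappa_\pm^O\approx c_\pm\kappa_\pm$ for real numbers $c_\pm$. Since $\norm{\kappa_\pm^O}=\norm{\kappa_\pm}$, we may take $c_\pm\in\{1,-1\}$ at the cost of doubling the error.

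Replacing $O$ by $-O$ preserves~\eqref{eq:O}, so assume $c_+=1$. Extend $O$ to $H$ by $O(I)=I$. Transposition preserves $\kappa_+$ and reverses $\kappa_-$. Let $\Phi=O$ if $c_-=1$, and let $\Phi(A)=O(A)^T$ otherwise. Then $\Phi$ is orthogonal, unital, and trace preserving, and
\[
\tr(\Phi(A)\Phi(B)\Phi(C))\approx\tr(ABC)
\]
as trilinear forms on $H_0$. The two sides are equal if an argument is $I$. The relation therefore extends to $H$, and by linearity to complex matrices. Summing it over $(A,B,C)=(\kb ij,\kb jl,\kb li)$ gives $\tr[(J(\Phi)/d)^3]\approx1$. Orthogonality gives $\tr[(J(\Phi)/d)^2]=1$. The largest eigenvalue of $J(\Phi)/d$ lies between these two traces, so the rounding fact applies to $\Phi$.

Hence $O\approx\cV$ for a Wigner symmetry $\cV$. By~\eqref{eq:O}, $\cE_y\approx\Ad(U_y')\approx\cV\Ad(U_y)\cV^{-1}$. For large $C_0$, the error is at most $1/\Lambda\le\eta$ in diamond norm.
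\end{proof}

\section{Finding and certifying the gates}\label{app:test}

The \emph{calibration test} has parameters $k$ and $t,\gamma',\eta,\delta'\in(0,1/2]$. We may assume $C_0\ge5$. Set
\[
\Lambda=\max\{d,k,2/\gamma',128/t,1/\eta\},\qquad L=\lceil\Lambda^{C_0}\rceil,\qquad\zeta=\frac t{512dL}.
\]
Fix $\zeta$-nets of the unitaries in operator norm and of the states in trace norm. For $|S|\le k$, a hypothesis over $S$ is \emph{eligible} if its entries lie in these nets and its gap is at least $\gamma'/2$. By the volume bound, the nets can be chosen so that at most $\Xi=(3/\zeta)^{(2k+|\cB|+1)d^2}$ hypotheses are eligible. Let
\begin{equation}\label{eq:n0}
n_0=\Big\lceil\frac{128}t\log\frac{P_k\Xi}{\delta'}\Big\rceil
=\cO\Big(\frac{(k+|\cB|)d^2\log\Lambda+\log(P_k/\delta')}t\Big).
\end{equation}
For each of the $P_k$ triples $(x,S,z)$ with $1\le|S|\le k$, run $n_0$ experiments $(x,w_i,z)$ with independent random words $w_i$ of length $L$ over $S$. Let $b_i$ be the outcomes. \emph{Accept} an eligible hypothesis $h$ for this triple if
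\[
\prod_{i=1}^{n_0}g_h(w_i,b_i)\ge\exp(tn_0/64).
\]

\begin{proposition}[Calibration]\label{prop:test}
(a) In every world model, with probability at least $1-\delta'$, all accepted hypotheses satisfy the conclusions of Lemma~\ref{lem:rigid} with $\theta=t/128$.

(b) Suppose that $s\ge t$, and that some set of at most $k$ channels is within diamond distance $t/(64L)$ of unitaries with gap at least $\gamma'$. Then some hypothesis is accepted with probability at least $1-\delta'$.
\end{proposition}

\begin{proof}
(a) If the conclusions fail for $h$, then $\E g_h<1+t/128$. By Markov's inequality, $h$ is accepted with probability at most $\exp(-tn_0/128)\le\delta'/(P_k\Xi)$. A union bound finishes this part.

(b) Let $\rho$ and $\cM$ attain the signal, and first suppose the gates are exactly the unitaries $U_y$. Let $h_*$ consist of these unitaries, $\sigma=\rho$, and $\tau_b=M_b/\tr M_b$ (arbitrary if $M_b=0$). Then $g_{h_*}=(1+u)/2$, where
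\[
u(w,b)=\tr(M_bU_w\rho U_w^\dagger)/q_b=1+\ip{M_b^0/q_b}{R_w\rho^0}.
\]
Let $\E_0$ denote expectation when $b$ is drawn from $(q_b)$ independently of $w$. The true distribution has density $u$ with respect to this one.

If $U_w$ were Haar random, we would have $\E_0(u-1)^2=s$ and, by Lemma~\ref{lem:mom}, $\E_0[u(u-1)^2]\le5s$. By~\eqref{eq:gap}, using words of length $L$ changes each quantity by at most $d^3(1-\gamma')^L\le t/20$. Cauchy--Schwarz gives
\[
\E_0\frac{(u-1)^2}{1+u}\ge\frac{\big(\E_0(u-1)^2\big)^2}{\E_0[(1+u)(u-1)^2]}\ge\frac{(0.95s)^2}{7s}\ge\frac s8.
\]
Since $\E_0u=1$, we obtain
\[
\E\frac1{g_{h_*}}=\E_0\frac{2u}{1+u}=1-\frac12\E_0\frac{(u-1)^2}{1+u}\le1-\frac t{16}.
\]

Round $h_*$ to a hypothesis $h$ in the nets. The gap decreases by at most $6\zeta\le\gamma'/2$, so $h$ is eligible. The score changes by at most $2dL\zeta=t/256$, so its reciprocal changes by at most $t/64$. The permitted gate errors change the outcome distribution by at most $t/64$ in $\ell_1$, and $|1/g_h-1|\le1$. Altogether $\E[1/g_h]\le1-t/32$. Markov's inequality for $\prod_i1/g_h(w_i,b_i)$ shows that $h$ is rejected with probability at most $\exp(-tn_0/64)\le\delta'$.
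\end{proof}

\section{Learning all operations}\label{app:tomo}

\begin{proposition}[Tomography with certified gates]\label{prop:tomo}
There is an absolute constant $C_1$ with the following property. Let $\cW$ satisfy Definition~\ref{def:adm}(i) and have signal $s$. Suppose the agent is given $\Gamma\ge\max\{d,|\cB|,1/\epsilon\}$ with $s\ge\Gamma^{-5}$. Suppose it is also given unitaries $(U_y)_{y\in S}$ with gap at least $1/\Gamma$, such that $\norm{\cE_y-\cV\Ad(U_y)\cV^{-1}}_\diamond\le\Gamma^{-C_1}$ for all $y\in S$ and some Wigner symmetry $\cV$. Then, without knowing $s$, with probability at least $1-\delta/2$ it finds an $\epsilon$-accurate description using
\[
\cO\!\left(\frac{|\cY|d^6+md^5+md^4\log(m|\cB|/\delta)}{s\epsilon^2}\right)+\widetilde\cO\!\left(\frac{|\cX||\cZ||\cB|d^2}s\right)
\]
experiments.
\end{proposition}

We prove this in the next four subsections. By passing to an equivalent world model, we may assume $\cV=\mathrm{id}$.

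\subsection{Random rotations}

A \emph{rotation} is a random word over $S$ of length $\ell=\lceil C_1\Gamma\log\Gamma\rceil$. The agent knows the corresponding matrix $R=R_w$. Each experiment below contains at most two independent rotations. Each statistic is bounded by $\Gamma^{\cO(1)}$ and, for a fixed outcome, is affine in each rotation matrix, with coefficients of size $\Gamma^{\cO(1)}$. Each target error is at least $\Gamma^{-\cO(1)}$. None of these exponents depends on $C_1$.

Replacing the true rotations by $\Ad(U_w)$ changes the outcome distribution by at most $2\ell\Gamma^{-C_1}$ in $\ell_1$. After this replacement, the first two moments of a statistic are averages of polynomials of degree at most three in each rotation. By~\eqref{eq:gap}, the true moments therefore differ from their Haar values by at most $\ell\,\Gamma^{\cO(1)-C_1}$. For large $C_1$, this is an arbitrarily small constant fraction of every target error and second-moment bound. We may thus compute with exact Haar rotations, at the cost of constant factors in the sample sizes.

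\subsection{Choosing a reference state and measurement}

Fix $x,z$, and write $\cM=\cM_z$. Let $A\in H_0$ be a unit vector, and let $F_b\in H_0$ satisfy $\sum_bq_b\norm{F_b}_2^2\le1$. Define
\[
\alpha=\ip A{\rho_x^0},\qquad\beta=\frac1{\sqrt D}\sum_b\ip{F_b}{M_b^0},\qquad\mu=\alpha\beta.
\]
By Cauchy--Schwarz and~\eqref{eq:K}, $|\alpha|,|\beta|\le1$. Rotate a state $\varrho$ by $R$, measure $\cM$, and on outcome $b$ record $G=\sqrt D\,R^*F_b$. Lemma~\ref{lem:mom} gives, for $B\in H_0$,
\begin{equation}\label{eq:G}
\E G=\beta\varrho^0,\qquad\E\ip GB^2\le5\norm B_2^2.
\end{equation}
The agent looks for $x,z,A,F$ with large $\mu$. For $r=1/2,1/4,\dots$ it does the following, with total failure probability at most $\delta r/4$ in round $r$.
\begin{enumerate}
\item Put $\xi=r^2/|\cB|$. For each $z$, measure a rotated state repeatedly. By the Chernoff bound, $\widetilde\cO(1/\xi)$ experiments give frequencies $f_b$ with $|f_b-q_b|\le(q_b+\xi)/2$ for all $b$. Then $\hat q_b=2f_b+\xi$ satisfies $\max\{q_b,\xi\}\le\hat q_b\le3q_b+2\xi$.
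\item For each $(x,z)$, let $A$ and $F$ range over $1/2$-nets of the Euclidean spheres $\norm A_2=1$ and $\sum_b\hat q_b\norm{F_b}_2^2=1$. There are $\exp(\cO(|\cB|d^2))$ pairs. With $\varrho=\rho_x$, the statistic $\ip GA$ has mean $\mu$ and second moment at most $5$. Median of means estimates all these values of $\mu$ within $r$ from the same $\widetilde\cO(|\cB|d^2/r^2)$ experiments.
\item If some estimate is at least $2r$, keep that choice of $x,z,A,F$ and stop.
\end{enumerate}
If all estimates are correct, the kept choice has $\mu\ge r$, and hence $|\alpha|,|\beta|\ge r$.

To see when the search stops, take $(x,z)$ attaining the signal. By~\eqref{eq:K}, outcomes with $q_b<\xi$ contribute at most $r^2$ to $s$. The other outcomes have $\hat q_b\le5q_b$. The maximum of $\mu^2$ over the two spheres is therefore
\[
\frac{\norm{\rho_x^0}_2^2}D\sum_b\frac{\norm{M_b^0}_2^2}{\hat q_b}\ge\frac{s-r^2}5.
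\]
Each net retains at least $7/8$ of the maximum of a linear functional. If $r\le\sqrt s/10$, some pair in the nets thus has $\mu\ge(7/8)^2\sqrt{99/5}\,r>3r$. So the search stops with $r>\sqrt s/20$, after $\widetilde\cO(|\cX||\cZ||\cB|d^2/s)$ experiments. Also $\norm{F_b}_2^2\le|\cB|/r^2=\Gamma^{\cO(1)}$ in every round, as the preceding subsection requires.

\subsection{Tomography up to two scalars}

From now on $x_*,z_*,A,F,r$ denote the kept choice. When an experiment starts with $\rho_{x_*}$ followed by a rotation $R'$, record $G'=DR'A$. For $B,B'\in H_0$, second moments give
\begin{equation}\label{eq:Gp}
\E G'=0,\qquad\E\ip{G'}B^2=D\norm B_2^2,\qquad\E\big[\ip{G'}B\ip{R'\rho_{x_*}^0}{B'}\big]=\alpha\ip B{B'}.
\end{equation}
Let $c>0$ be a small absolute constant. We use Lemma~\ref{lem:median} to obtain the following estimates in operator norm, with total failure probability at most $\delta/4$.

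\emph{States.} For $\varrho=\rho_x$ and $\varrho=\cE_y(I/d)$, estimate $\E G=\beta\varrho^0$ within $cr\epsilon/d^2$. The state $I/d$ is prepared by an initial rotation. Here $n=d$ and $V=5$.

\emph{Measurements.} Prepare $\rho_{x_*}$, rotate, and measure $\cM_z$. The product of $G'$ with the indicator of outcome $b$ has mean $\alpha M_{zb}^0$. Estimate these means within $cr\epsilon/d$, using the same data for all $b$. Here $n=d$ and $V=D$. Also estimate the scalars $\tr(M_{zb})/d$ and $\mu$ within $cr\epsilon/d$.

\emph{Channels.} Prepare $\rho_{x_*}$, rotate, apply $\cE_y$, rotate again, and measure $\cM_{z_*}$. By~\eqref{eq:G} and~\eqref{eq:Gp}, the map $X\mapsto\tr(G'X)G$ has mean $\mu\,\cE_y\Pi$. Its Choi matrix is $Y=G'^T\otimes G$. For a unit vector $v$, define $\Psi:H_0\to H_0$ by $\ip B{\Psi B'}=v^\dagger(B'^T\otimes B)v$. Bessel's inequality gives $\norm\Psi_F\le\norm{vv^\dagger}_2=1$. Conditioning on the first rotation,
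\[
\E(v^\dagger Yv)^2=\E\ip G{\Psi G'}^2\le5\,\E\norm{\Psi G'}_2^2\le5D.
\]
Estimate $\E Y$ within $cr\epsilon/d$, with $n=d^2$ and $V=5D$. By~\eqref{eq:choi}, this gives a map $\hat\Phi_y$ with $\norm{\hat\Phi_y-\mu\,\cE_y\Pi}_\diamond\le cr\epsilon$.

Since $r^2>s/400$, the sample sizes add up to the first term in Proposition~\ref{prop:tomo}.

\subsection{Determining the scalars}

Let $B_x$ be the estimate of $\beta\rho_x^0$, and put $a_\pm=\max_x\lambda_{\max}(\pm B_x)$. Define
\[
\hat\beta=\begin{cases}d\,a_-&\text{if }a_-\le a_+,\\-d\,a_+&\text{otherwise.}\end{cases}
\]
All states are positive and one is singular, so $\max_x\lambda_{\max}(-\rho_x^0)=1/d$. For $d\ge3$, some state has rank at most $(d-1)/2$, so
\[
\max_x\lambda_{\max}(\rho_x^0)\ge\frac2{d-1}-\frac1d\ge\frac1d+\frac2{d^2}.
\]
The errors in $a_\pm$ are at most $c|\beta|\epsilon/d^2$. The comparison therefore finds the sign of $\beta$, and $|\hat\beta/\beta-1|\le c\epsilon/d$.

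For $d=2$, both maxima equal $1/2$, and the same bound holds with $\beta$ or with $-\beta$. In this dimension the map $X\mapsto\tr(X)I-X$ is a Wigner symmetry that commutes with all unitary channels. Applying it to $\cW$ reverses $\alpha$ and $\beta$ and changes no outcome probability. So we may again assume that the sign is correct.

Put $\hat\alpha=\hat\mu/\hat\beta$. All three scalars now have relative error $\cO(c\epsilon/d)$. Recover each $\varrho$ and $M_{zb}$ by dividing the estimate of its traceless part by $\hat\beta$ or $\hat\alpha$ and adding the trace part. Finally, set
\[
\hat\cE_y(X)=\tr(X)\,\widehat{\cE_y(I/d)}+\hat\Phi_y(X)/\hat\mu.
\]
We have $|\alpha|,|\beta|,\mu\ge r$, while $\norm{\varrho^0}_1\le2$, $\norm{M_{zb}^0}_1\le d$, and $\norm{\cE_y\Pi}_\diamond\le2$. Using $\norm\cdot_1\le d\norm\cdot_\infty$, every error is $\cO(c\epsilon)$ in the required norm. Replacing the estimates by the nearest states, channels, and POVMs at most doubles the errors. A small $c$ completes the proof of Proposition~\ref{prop:tomo}.\qed

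\subsection{The complete agent: proof of Theorem~\ref{thm:main}}

For integers $1\le k'\le|\cY|$ and $i,j\ge1$, consider the calibration test with parameter $k'$ and
\[
t=2^{-i},\qquad\gamma'=2^{-2^j},\qquad\eta=\Gamma^{-C_1},\qquad\delta'=2^{-k'-i-j}\delta/4,\qquad\text{where }\Gamma=\frac{dk'|\cB|}{t\gamma'\epsilon}.
\]
Its cost $P_{k'}n_0$ is known in advance and is at least $\max\{2^{k'},2^i,2^j\}$. The agent runs these tests in order of nondecreasing cost until one accepts a hypothesis. It then applies Proposition~\ref{prop:tomo} to the accepted unitaries.

The values $\delta'$ sum to at most $\delta/4$. So, except with that probability, Proposition~\ref{prop:test}(a) holds for every test. The accepted unitaries then have error at most $\Gamma^{-C_1}$ and gap at least $\gamma'/2\ge1/\Gamma$. The state in condition (i) has $\norm{\rho_x^0}_2^2\ge1/d$, and the accepted measurement has $K(\cM_z)\ge t^2/(2^{14}d^2)$. As $\Gamma\ge8d/t$, we get $s\ge t^2/(2^{14}d^5)\ge\Gamma^{-5}$. Thus the assumptions of Proposition~\ref{prop:tomo} hold, whichever test accepts first.

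One of the tests has $k'=k$, $s/2<t\le s$, and $\gamma^2/4\le\gamma'\le\gamma$. Its word length $L$ is polynomial in $dk|\cB|/(\gamma s\epsilon)$. By Proposition~\ref{prop:test}(b), it accepts except with probability at most $\delta/4$, even with the gate errors allowed in the theorem. By~\eqref{eq:n0}, its cost is
\[
N_*=\cO\Big(\frac{P_k(k+|\cB|)d^2}s\,\log\frac{d|\cB|P_k}{\gamma s\epsilon\delta}\Big).
\]
At most $(\log_2N_*)^3$ tests have cost at most $N_*$, so calibration takes $\cO(N_*\log^3N_*)$ experiments. Adding the cost and the failure probability of Proposition~\ref{prop:tomo} proves the theorem.\qed

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The prior.} Let $\zeta\in(0,1)$ be a small absolute constant, chosen below. Put $\epsilon_0=\zeta^2/2$ and $a=\epsilon/\zeta^2\le1/2$. Let $\cD(X)=\tr(X)I/d$, and consider the convex body
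\[
\mathcal K=\{\Delta:H_0\to H_0\ \text{linear}\ :\ \norm{J(\Delta\Pi)}_\infty\le a/d\}.
\]
Since $J(\cD)=I/d$, each $\Delta\in\mathcal K$ gives a unital channel $\cD+\Delta\Pi$ whose output states are $\succeq I/(2d)$. By~\eqref{eq:choi}, $\norm\Delta_F\le a\le1/2$.

Let $\Delta$ have independent centered Gaussian entries with standard deviation $\nu=a/(8d^2)$. For a unit vector $v$, the variable $v^\dagger J(\Delta\Pi)v$ is Gaussian with variance at most $\nu^2$. A $1/4$-net gives $\Pr[\Delta\notin\mathcal K]\le2\cdot9^{2d^2}e^{-8d^2}\le1/2$. Let $\pi$ be the law of $m_0$ independent copies $\mathbf\Delta=(\Delta_1,\dots,\Delta_{m_0})$, each conditioned on $\mathcal K$. It is a measure on $\mathbb R^n$ with $n=m_0D^2$. By averaging, we may assume that the agent is deterministic and succeeds with probability at least $2/3$ under $\pi$.

\medskip\noindent\emph{Each experiment reveals little.} Suppose an experiment uses the unknown channels $l\ge1$ times. All channels are unital, so its outcome probabilities are
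\[
p_b=q_b+\ip{M_b^0}{R_l\Delta_{j_l}R_{l-1}\cdots\Delta_{j_1}R_0\rho^0}\ge q_b/2
\]
for known orthogonal maps $R_0,\dots,R_l$. The gradient of $p_b$ in $\mathbf\Delta$ is a sum of $l$ rank-one terms, and so
\[
\norm{\nabla p_b}\le l\,2^{1-l}\norm{M_b^0}_2\norm{\rho^0}_2\le\norm{M_b^0}_2\norm{\rho^0}_2.
\]
Hence $\sum_b\norm{\nabla p_b}^2/p_b\le2Ds$. For $l=0$ the gradient vanishes.

Let $p_{\mathbf\Delta}(\omega)$ be the probability of a transcript $\omega$. It is either identically zero or positive throughout $\mathcal K^{m_0}$. The gradients $\nabla\log p_b$ of successive experiments are martingale differences, so $\E\norm{\nabla\log p_{\mathbf\Delta}(\omega)}^2\le2NDs$.

A Gaussian of covariance $\nu^2I$ conditioned on a convex body satisfies the log-Sobolev inequality $\mathrm{Ent}_\pi(f)\le\frac{\nu^2}2\int\norm{\nabla f}^2f^{-1}\,d\pi$ for smooth $f>0$~\cite{BL}. Apply it to $f(\mathbf\Delta)=p_{\mathbf\Delta}(\omega)$ and sum over $\omega$. This bounds the mutual information:
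\begin{equation}\label{eq:MI}
I(\mathbf\Delta;\omega)\le\nu^2NDs.
\end{equation}

\noindent\emph{Learning requires much information.} Fix an output of the agent. If it is $\epsilon$-accurate for both $\mathbf\Delta$ and $\mathbf\Delta'$, there is a Wigner symmetry $\cV$ such that each map $\Phi_j=(\Delta_j-\cV\Delta_j'\cV^{-1})\Pi$ has diamond norm at most $2\epsilon$. By~\eqref{eq:choi},
\[
\norm{\Phi_j}_F^2\le\norm{J(\Phi_j)}_1\norm{J(\Phi_j)}_\infty\le(2d\epsilon)(2a/d)=(2\zeta a)^2.
\]
The unitary group has a $\zeta$-net of size $(C/\zeta)^{d^2}$ in operator norm, obtained by exponentiating a net of Hermitian matrices. Rounding the unitary in $\cV$ to this net moves $\cV\Delta_j'\cV^{-1}$ by at most $4\zeta a$ in Frobenius norm. So the parameters for which the output is accurate lie in $2(C/\zeta)^{d^2}$ balls of radius $6\zeta a\sqrt{m_0}\le64\zeta\nu\sqrt n$.

Bounding the Gaussian density by its maximum, each ball has Gaussian measure at most $(64\sqrt e\,\zeta)^n$. Since $d^2\le n/2$, the union has $\pi$-measure at most
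\[
2^{m_0+1}(C/\zeta)^{n/2}(64\sqrt e\,\zeta)^n\le e^{-n}
\]
for a small absolute $\zeta$. Fano's inequality, that is, data processing applied to the event of success, gives $I(\mathbf\Delta;\omega)\ge2n/3-\log2\ge n/2$. With~\eqref{eq:MI}, we conclude that
\[
N\ge\frac{m_0D}{2\nu^2s}=\frac{32\zeta^4\,m_0Dd^4}{s\epsilon^2}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:search}}

For $1\le i\le k$, let $Q_i^\pm$ project onto $(\ket i\pm\ket{i+1})/\sqrt2$, and put $U_i=\exp(\mathrm i(Q_i^++\sqrt2\,Q_i^-))$. The numbers $1,\sqrt2,2\pi$ are rationally independent. The complexified Lie algebra of the generated closed group therefore contains all $Q_i^\pm$. It thus contains $\kb i{i+1}+\kb{i+1}i$ and $\kb ii+\kb{i+1}{i+1}$. Commuting the first matrix with the second for a neighboring index gives $\pm(\kb i{i+1}-\kb{i+1}i)$. Hence the algebra contains $\mathfrak{sl}_d$, and the gates are universal.

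For each $(x,S,z)$ with $|S|=k$, define a world model as follows.
\begin{itemize}
\item Action $x$ prepares $\kb11$. The other states are $I/d$.
\item The actions in $S$, in a fixed order, implement $U_1,\dots,U_k$. The other channels are $\cD$.
\item Action $z$ measures $\{(I\pm aA)/2\}$ with $A=\kb k{k+1}+\kb{k+1}k$. The other POVMs are $\{I/2,I/2\}$.
\end{itemize}
The signal is $2a^2/(d(d+1))$. The decoys are fixed by all Wigner symmetries, and each useful operation is at distance at least $a$ from the corresponding decoy. So an $\epsilon$-accurate description determines $(x,S,z)$.

An experiment returns a fair coin unless it uses $x$, uses $z$, and has exactly $S$ as its set of letters. Indeed, a decoy channel leaves the state at $I/d$, and omitting $U_i$ confines the state to the span of $\ket1,\dots,\ket i$.

Run an agent with $N$ experiments against fair coins, and let $n_{x,S,z}$ be the expected number of experiments that match $(x,S,z)$. These numbers sum to at most $N$. By the chain rule, the relative entropy from this transcript distribution to the one in world $(x,S,z)$ is at most $-\frac12\log(1-a^2)\,n_{x,S,z}\le a^2n_{x,S,z}$. By Pinsker's and Jensen's inequalities, the average success probability is at most $1/P'+\sqrt{a^2N/(2P')}$. For this to reach $2/3$, we need $N\ge P'/(18a^2)$, which is the claimed bound.\qed

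\section{Two unlearnable classes: proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

A class is unlearnable if it contains two world models that give the same outcome probabilities and are not related by a Wigner symmetry~\cite[Proposition~E.2]{HFP}. We exhibit such a pair in each case.

(a) Let $Q$ be a projector of rank $r=\lceil d/2\rceil$, and put $\lambda=r/(d-r)\ge1$. Let $A\in H_0$ have $\norm A_\infty=1$. Both models have the same universal gates. The first has state $\rho=Q/r$ and effects $(I\pm A)/2$. The second has state $\rho'=(I-Q)/(d-r)$ and effects $(I\mp A/\lambda)/2$. Since $\rho'^0=-\lambda\rho^0$, all probabilities agree.

A Wigner symmetry relating the models would commute with all unitary channels, so it would act on $H_0$ as $\pm\mathrm{id}$. The plus sign does not map $\rho$ to $\rho'$. The minus sign maps a pure state $\psi$ to $2I/d-\psi$, which is not positive for $d\ge3$.

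(b) Let $\omega=e^{2\pi\mathrm i/d}$, and take indices modulo $d$. For $a\in\{1,2\}$, model $a$ has the state $\ket0$, the basis measurement, and the gates
\[
X\ket j=\ket{j+1},\qquad F_a\ket j=\frac1{\sqrt d}\sum_l\omega^{ajl}\ket l,\qquad N_a\ket j=\omega^{aj^2}\ket j.
\]
With $Z\ket j=\omega^j\ket j$, we have $F_aXF_a^{-1}=Z^a$. The gates $N_a$ and $F_aN_aF_a^{-1}$ act on Pauli labels as opposite nontrivial shears, and these generate $\mathrm{SL}_2(\mathbb F_d)$. So each gate set generates the Clifford group up to phases. This group is a unitary $2$-design in prime dimension~\cite{GAE}.

The matrix entries of all the channels lie in $\mathbb Q(\omega)$, and the automorphism $\omega\mapsto\omega^2$ maps model $1$ to model $2$. Every reachable state is a stabilizer state, so every outcome probability lies in $\{0,1/d,1\}$. The automorphism fixes these numbers, and hence the probabilities agree.

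The group commutator of $F_aXF_a^{-1}$ and $X$ equals $\omega^aI$, whatever phases are chosen for the gates. A Wigner symmetry preserves this scalar or conjugates it. For $d\ge5$ we have $\omega^2\notin\{\omega,\omega^{-1}\}$, so no Wigner symmetry relates the models.\qed

\section{Related work}\label{app:related}

\subsection{Learning and certification without trusted operations}

The closest work is~\cite{HFP}, from which we take the formalism and the problem. That paper also gives a sample bound for a different setting, in which known Clifford gates suffer bounded gate-independent noise. The decoy construction in Theorem~\ref{thm:search} is modeled on its maze lower bound for predicting outcomes.

Ren and Li~\cite{RL} studied earlier when exact probabilities determine a model. With all unitaries available, they reduce the gauge freedom to a depolarizing parameter, which they take to be nonnegative and constrain using a singular state and a singular effect. Our last tomography step uses a singular state in the same way. The rank threshold comes from negative values of the parameter.

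Self-testing under a dimension assumption certifies a prescribed target, such as an ensemble of pure states~\cite{NPVA} or a particular Clifford or universal gate set~\cite{NMKG}. Gate set tomography~\cite{GST} estimates operations up to an invertible linear gauge, and it uses long sequences to amplify errors. Xu, Liu, and Chen~\cite{XLC} study learnability when single-qubit Clifford gates are trusted. We know of no earlier optimal sample bound in the setting of Theorem~\ref{thm:main}.

\subsection{Tomography with a trusted apparatus}

Oufkir~\cite{Ouf} obtained the rate $d^6/\epsilon^2$, up to logarithms, for nonadaptive channel tomography without quantum memory. Bravo-Prieto, Gong, and Mele~\cite{BGM} removed the logarithms using a net and allowed adaptivity. Theorem~\ref{thm:main} reaches this rate, for constant signal, with an unknown apparatus. Theorem~\ref{thm:lower} gives the dependence on the apparatus and allows many uses of the channels in one experiment. Unlike the lower bound of~\cite{BGM}, it does not cover ancillas, which world models do not provide.

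\subsection{Origins of the techniques}

The averaged map $\cA$ in Lemma~\ref{lem:rigid} is the Fourier operator of randomized benchmarking, and the score is a form of linear cross-entropy~\cite{MPF,HROWE}. Those analyses start from gates close to the ideal ones, whereas we deduce closeness from a surviving signal. The determinant criterion for unitarity is due to Wolf and Cirac~\cite{WC} and is also used in~\cite{RL}. Step~4 adapts the cubic-form argument by which Heinrich and Gross~\cite{HG} showed that linear symmetries of state $3$-designs are Wigner symmetries.

Testing a product of scores with Markov's inequality is a standard statistical device; see~\cite{WRB}. The estimators in Appendix~\ref{app:tomo} follow classical shadows~\cite{HKP}, robust shadow estimation~\cite{CYZF}, and the Clifford protocol of~\cite{HFP}. The passage from Fisher information to mutual information is from~\cite{ALPC} and was applied to tomography in~\cite{KLMR,CO}. The Galois action on Clifford groups is studied in~\cite{ABD}.

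\end{document}
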